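# ON PSEUDO-CONVEX POLYNOMIALS OF DEGREE AT MOST FIVE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The purpose of this paper is to prove the following statement:

> Let the polynomial $f$ have degree at most five and linear part $c^{\mathrm T}x$ with $c\ne0$. If $f$ is quasi-convex on the nonnegative orthant, then it is pseudo-convex there, unless $f(x)=h(c^{\mathrm T}x)$ for a univariate polynomial $h$ whose derivative has a zero of even multiplicity in $\{c^{\mathrm T}x \mid x\geqslant0\}$.

The exception cannot occur in degree two. The statement therefore contains the conjecture of Martos on quadratic functions, which was proved by Cottle and Ferland [3]. It is false in every degree above five.

We obtain it from a result that holds in all degrees. Consider the polynomials that are quasi-convex on the orthant, have a nonzero linear part, and are not functions of a single linear form. We find the least degree that such a polynomial can have if it has a non-minimal stationary point of order $m$. Order two is impossible. The least degree is $m+3$ for odd $m\geqslant3$, it is $16$ for $m=4$, and it is $2m$ for even $m\geqslant6$.

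Section 2 fixes the terminology, and section 3 describes the earlier work. Section 4 contains the proofs of the degree bounds and of the statement above, together with a version for other convex sets. In section 5, we show that all the bounds are attained.

## 2. Definitions and elementary facts

Throughout, $S$ is a convex subset of $E^n$ with nonempty interior, $E^n_+$ is the nonnegative orthant, and gradients are row vectors.

A function $f$ is *quasi-convex* on $S$ if its values on any segment in $S$ do not exceed the larger of its values at the two ends. This property is preserved by affine substitutions and by pointwise limits. For a quasi-convex polynomial and $p,q\in S$,

$$f(q)\leqslant f(p)\quad\text{implies}\quad \nabla f(p)(q-p)\leqslant0. \tag{1}$$

We say that $f$ is *pseudo-convex at* $p\in S$ if, for all $q\in S$,

$$f(q)<f(p)\quad\text{implies}\quad \nabla f(p)(q-p)<0. \tag{2}$$

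It is *pseudo-convex on* $S$ if this holds at every $p\in S$. Such functions are quasi-convex [7].

A point $p\in S$ is a *false stationary point* if $\nabla f(p)=0$ and $p$ does not minimize $f$ over $S$. Clearly (2) fails at such a point. For a nonconstant polynomial $f$, the nonzero homogeneous part of least degree of $w\mapsto f(p+w)-f(p)$ is the *leading form* at $p$. Its degree is the *order* of $p$.

Extending a term used in [3], we call $f$ *proper* if $\nabla f(0)\neq0$. A *ridge polynomial* is one of the form $h(a^{\mathrm T}x)$ with $h$ univariate.

The restriction of a quasi-convex function to a segment has no strict local maximum between the ends. This has two consequences. First,

$$\text{a nonconstant quasi-convex polynomial on } E^1 \text{ is unbounded above.} \tag{3}$$

Second, if $n=2$ and the polynomial $g(u,v)$ is quasi-convex on $S$, then

$$B(g):=g_{uu}g_v^2-2g_{uv}g_ug_v+g_{vv}g_u^2\geqslant0\quad\text{on } S. \tag{4}$$

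Indeed, in the direction $(g_v,-g_u)$ the first derivative of $g$ is zero and the second is $B(g)$. This gives (4) at interior points, and continuity gives it on all of $S$. It is the bordered Hessian condition of Arrow and Enthoven [2]. For a ridge polynomial, $B(g)$ vanishes identically.

Finally, we put

$$\delta(m)=\begin{cases}\infty,& m=2,\\ 16,& m=4,\\ m+3,& m\geqslant3\text{ odd},\\ 2m,& m\geqslant6\text{ even}.\end{cases}$$

The smallest of these values is $\delta(3)=6$.

## 3. Earlier criteria for pseudo-convexity

The results in this section are quoted for comparison, and our proofs do not depend on them. Martos [8] characterized the quadratic functions that are quasi-convex on $E^n_+$. His conjecture about them was settled as follows.

**Theorem** [3, Theorem 1]. *A proper quadratic function that is quasi-convex on $E^n_+$ is pseudo-convex on $E^n_+$.*

Ferland [5] and Schaible [11] developed the quadratic theory on general convex sets. In particular, the two properties coincide for quadratic functions on an open convex set. Cubic functions are the subject of a note by Schaible [10]. We have not been able to consult it, and we claim no priority for what our results say in degree three.

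For general functions, Crouzeix and Ferland reduced the question to one about stationary points.

**Theorem** [4]. *A differentiable quasi-convex function on an open convex set is pseudo-convex if and only if each of its stationary points is a local minimizer.*

This leaves open which polynomials have false stationary points. On the whole space and in odd degree, the answer follows from a result of Ahmadi, Olshevsky, Parrilo and Tsitsiklis.

**Theorem** [1, Section 4.2]. *A polynomial of odd degree that is quasi-convex on all of $E^n$ has the form $h(a^{\mathrm T}x)$ with $h$ monotone.*

No such representation holds on the orthant, where $-(1+x_1)(1+x_2)(1+x_3)$ is quasi-convex. Our argument uses only the behavior of $f$ near a stationary point, which may lie on the boundary.

## 4. Proof of the main results

We need three lemmas. The first is known. For the orthant, it was extracted from [2] in [3, Theorem 2]; see also [6]. We include a short proof for polynomials.

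**Lemma 1.** *A polynomial $f$ that is quasi-convex on $S$ is pseudo-convex at each $p\in S$ with $\nabla f(p)\ne0$.*

*Proof.* Otherwise, by (1), there is a $q\in S$ with $f(q)<f(p)$ and $\nabla f(p)(q-p)=0$. The interior of $S$ is dense in $S$, so some $z\in S$ near $q$ satisfies $f(z)<f(p)$ and $\nabla f(p)(z-p)\neq0$. By (1), $\nabla f(p)(z-p)=-a$ with $a>0$.

The polynomial
$$g(s,t)=f\bigl(p+s(q-p)+t(z-p)\bigr)-f(p)$$
is quasi-convex for $s,t\geqslant0$, $s+t\leqslant1$. We have $g(s,0)\leqslant0$ on $[0,1]$, $g(1,0)<0$ and $g_s(0,0)=0$. Hence the lowest term of $g(s,0)$ is $-bs^k$ with $b>0$ and $k\geqslant2$. It follows that
$$\lim_{\varepsilon\downarrow0}\varepsilon^{-k}g(\varepsilon s,\varepsilon^kt)=-bs^k-at$$
is quasi-convex on $E^2_+$. But this function equals $-1$ at $(b^{-1/k},0)$ and at $(0,1/a)$, and it equals $-2^{-k}-\frac12>-1$ at their midpoint. ∎

**Lemma 2.** *Let $P(u,v)=bu^jv^k+u^{j+1}R(u,v)$, where $b\ne0$, $j\geqslant1$, $k\geqslant0$ and $R$ is a polynomial. If $P$ is quasi-convex on the half-plane $v\geqslant0$, then $k=0$.*

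*Proof.* The monomial $bu^jv^k=\lim_{\varepsilon\downarrow0}\varepsilon^{-j}P(\varepsilon u,v)$ is quasi-convex on the half-plane. By (3), applied on the line $v=1$, there is a $u_0$ with $bu_0^j>0$. If $k\geqslant1$, the monomial vanishes at $(2u_0,0)$ and $(0,2)$ and is positive at their midpoint, which is impossible. ∎

The next lemma contains most of the work. The weights in its third step come from the classical Newton polygon construction.

**Lemma 3.** *Let the polynomial $g(s,t)$ be quasi-convex on the triangle*
$$T=\{(s,t)\mid t\geqslant0,\ |s|+t\leqslant1\}.$$
*Suppose that $g(0,0)=0$, that the leading form $G$ at the origin has degree $m\geqslant2$ and satisfies $G(0,1)<0$, and that $t^2$ does not divide $g$. If $\deg g<\delta(m)$, then $g(s,t)=h(s+\mu t)$ for some polynomial $h$ and real number $\mu$.*

*Proof.* We may assume $G(0,1)=-1$.

*Step 1: the leading form.* The form $G(s,t)=\lim_{\varepsilon\downarrow0}\varepsilon^{-m}g(\varepsilon s,\varepsilon t)$ is quasi-convex on the half-plane $\Pi=\{t\geqslant0\}$. We claim that there are linear coordinates $(u,v)$ in which $G=-u^m$ and one of the following holds:

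(A) $u=t$, $v=s$, and $\Pi=\{u\geqslant0\}$;

(B) $u=t-s/\lambda$ for some $\lambda\neq0$, $v=t$, $\Pi=\{v\geqslant0\}$, and $m$ is odd.

If $G(s,1)$ is constant, then $G=-t^m$ and we have (A). Otherwise, by (3), $G(s,1)$ has a real zero $\lambda$, necessarily nonzero. Define $u$ and $v$ as in (B). Then $u$ divides $G$, so
$$G=bu^jv^{m-j}+u^{j+1}R,\qquad b\ne0,\quad j\geqslant1.$$
Lemma 2 gives $j=m$. Thus $G=bu^m$, and $b=-1$ by the normalization. By (3), $m$ is odd. This proves the claim.

From now on, $g$ is written in the coordinates $(u,v)$.

*Step 2: the case in which $u^m$ divides $g$.* Since $t^2$ does not divide $g$, we are in case (B). Write
$$g=u^ma(v)+u^{m+1}r(u,v),\qquad a(0)=-1.$$
For fixed $v$,
$$B(g)=m\,a\,\bigl[m\,aa''-(m+1)(a')^2\bigr]u^{3m-2}+O(u^{3m-1}).$$
When $v>0$ is small, (4) holds for small $u$ of both signs. The exponent $3m-2$ is odd, so the polynomial in brackets vanishes identically. If $a$ had degree $k\geqslant1$ and leading coefficient $a_k$, the coefficient of $v^{2k-2}$ in the brackets would be $-k(m+k)a_k^2\neq0$. Hence $a\equiv-1$.

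Since $\deg g\leqslant m+2$, the polynomial $r$ is affine. Therefore $g=A(u)+\beta u^{m+1}v$, where $A(u)=-u^m+O(u^{m+1})$. Now
$$B(g)=m(m+3)\beta^2u^{3m}+O(u^{3m+1}).$$
The exponent $3m$ is also odd, so $\beta=0$. Thus $g$ is a polynomial in $u$, which is the conclusion of the lemma with $\mu=-\lambda$.

It remains to show that $\deg g\geqslant\delta(m)$ whenever $u^m$ does not divide $g$. We assume from here on that it does not.

*Step 3: the bound $\deg g\geqslant2m$.* Write $g=\sum g_{jk}u^jv^k$, and put
$$\alpha=\min\Bigl\{\frac{k}{m-j}\Bigm| j<m,\ g_{jk}\ne0\Bigr\},\qquad N=\alpha m.$$
Every term other than $-u^m$ has $j+k>m$, so $\alpha>1$. Every term has $\alpha j+k\geqslant N$. The sum of the terms for which equality holds is
$$P(u,v)=\lim_{\varepsilon\downarrow0}\varepsilon^{-N}g(\varepsilon^\alpha u,\varepsilon v).$$
The scaling preserves $\Pi$ and carries any bounded part of $\Pi$ into $T$ for small $\varepsilon$. Hence $P$ is quasi-convex on $\Pi$. It consists of $-u^m$ and one or more terms $g_{jk}u^jv^{\alpha(m-j)}$ with $j<m$.

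We claim that $u$ does not divide $P$. In case (B), this follows from Lemma 2. In case (A), suppose that $u$ divides $P$. Then $P(0,2v)=0$ and $P(2,0)<0$, so $P(1,v)\leqslant0$ for every $v$. Since $P(1,v)$ is not constant, this contradicts (3).

Consequently $N$ is an integer, $P(0,v)=bv^N$ with $b\ne0$, and
$$\deg g\geqslant N=\alpha m. \tag{5}$$

Let $\gamma=P_u(0,1)$. For fixed $v$, we have $P(u,v)\to-\infty$ as $u\to+\infty$. Applying (1) at the point $(0,1)$, we obtain
$$\gamma u+Nb(v-1)\leqslant0\quad\text{for each } v>0 \text{ and all sufficiently large } u.$$
The choice $v=1$ gives $\gamma\leqslant0$, and one of the choices $v=\frac12$, $v=2$ excludes $\gamma=0$. Thus $\gamma<0$, and $P$ contains the term $\gamma uv^{N-\alpha}$. It follows that $\alpha$ is an integer, so $\alpha\geqslant2$.

By (5), $\deg g\geqslant2m$. This is at least $\delta(m)$ unless $m=2$ or $m=4$.

*Step 4: the orders two and four.* Here $m$ is even, so we are in case (A), and $\Pi$ contains the whole line $u=0$. From $P(0,\pm1)=b$ and $P(0,0)=0$, we get $b>0$. Applying (1) to $(0,-1)$ and $(u,-1)$ with $u$ large gives
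$$P_u(0,-1)=(-1)^{\alpha(m-1)}\gamma\leqslant0.$$
Hence $\alpha$ is even.

If $m=2$, then $P=-u^2+\gamma uv^\alpha+bv^{2\alpha}$. At $(0,1)$ we find
$$B(P)=-8\alpha^2b^2-2\alpha b\gamma^2<0,$$
contrary to (4). So this case does not arise.

If $m=4$, it is enough by (5) to exclude $\alpha=2$. Suppose $\alpha=2$. The polynomial $P(u,1)$ is positive at $0$ and negative for large $u$. After multiplying $P$ and $u$ by positive constants, we may assume that $P(0,1)=1$ and that the least positive zero of $P(u,1)$ is $1$. Then
$$P=v^8-a_1uv^6+a_2u^2v^4+a_3u^3v^2-(1-a_1+a_2+a_3)u^4.$$
The function $P(1,v)$ has no strict local maximum at $v=0$, and $B(P)=128a_2-40a_1^2$ at $(0,1)$. Therefore
$$a_3\geqslant0,\qquad a_2\geqslant\tfrac5{16}a_1^2. \tag{6}$$

Next, $P(\frac94,\frac32)=(\frac32)^8P(1,1)=0<P(\frac34,1)$. By (1), the value $L$ of $\frac32P_u+\frac12P_v$ at $(\frac34,1)$ is nonpositive. The monomial $u^jv^{8-2j}$ contributes $(j+4)(\frac34)^j$ times its coefficient to $L$. Using (6), we obtain
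$$\begin{aligned}64L&=256-240a_1+216a_2+189a_3-162(1-a_1+a_2+a_3)\\&=94-78a_1+54a_2+27a_3\\&\geqslant94-78a_1+\tfrac{135}{8}a_1^2.\end{aligned}$$
The last quadratic has discriminant $6084-6345<0$, so $L>0$. This contradiction completes the proof. ∎

We pass to $n$ variables by taking plane sections.

**Theorem 1.** *Let $f$ be a polynomial that is quasi-convex on $S$ and is not a ridge polynomial. Let $p$ be a false stationary point of order $m$. Suppose that $p$ is the midpoint of a segment in $S$ on which $\nabla f$ does not vanish identically. Then $m\geqslant3$ and*
$$\deg f\geqslant\delta(m)\geqslant6.$$
*The condition on the segment holds automatically if $S=E^n_+$ and $f$ is proper.*

*Proof.* For the last assertion, use the segment from $0$ to $2p$.

In general, let the segment have ends $p\pm e$, and choose $s_0$ with $\nabla f(p+s_0e)\ne0$. Let $f_m$ be the leading form at $p$. Let $U$ be the set of vectors $w$ such that
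$$p+w\in\operatorname{int}S,\qquad f(p+w)<f(p),\qquad f_m(w)\neq0,\qquad \nabla f(p+s_0e)w\ne0.$$
The first two conditions define a nonempty open set, and the last two remove the zeros of two nonzero polynomials. Hence $U$ is open and nonempty.

For $w\in U$, the polynomial
$$g(s,t)=f(p+se+tw)-f(p)$$
is quasi-convex on $T$ and has leading form $G(s,t)=f_m(se+tw)$. Since $g(0,t)\leqslant0$ on $[0,1]$, the nonzero number $G(0,1)$ is negative. Since $g_t(s_0,0)\neq0$, the polynomial $g$ is not divisible by $t^2$.

Suppose that $\deg f<\delta(m)$, as is always the case when $m=2$. Lemma 3 gives $g(s,t)=h(s+\mu t)$. Here $h(s)=f(p+se)-f(p)$ does not depend on $w$, and its lowest term is $h_ms^m$ with $h_m\ne0$. Comparing coefficients of $s^{m-1}t$ gives $mh_m\mu=\nabla f_m(e)w$. Setting $(s,t)=(0,1)$, we find
$$f(p+w)=f(p)+h\Bigl(\frac{\nabla f_m(e)w}{mh_m}\Bigr).$$
This polynomial identity holds on the open set $U$, and therefore for all $w$. So $f$ is a ridge polynomial, contrary to the hypothesis. ∎

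The statement in the introduction now follows.

**Theorem 2.** *Let $f$ be a proper polynomial of degree at most five that is quasi-convex on $E^n_+$, and let $c^{\mathrm T}=\nabla f(0)$. Exactly one of the following holds:*

(i) *$f$ is pseudo-convex on $E^n_+$;*

(ii) *$f(x)=h(c^{\mathrm T}x)$ for a polynomial $h$ such that $h'$ has a zero of even multiplicity in $I=\{c^{\mathrm T}x\mid x\in E^n_+\}$.*

*Proof.* By Lemma 1, (i) holds if and only if there is no false stationary point. If $f$ is not a ridge polynomial, then (ii) fails, and (i) holds by Theorem 1.

Let $f$ be a ridge polynomial. Since $f$ is proper, we may write $f(x)=h(c^{\mathrm T}x)$ with $h'(0)=1$. The polynomial $h$ is quasi-convex on $I$, which is the whole line or a half-line with end $0$. A point $x\in E^n_+$ is stationary exactly when $\tau=c^{\mathrm T}x$ is a zero of $h'$. Such a $\tau$ is nonzero, and so it is interior to $I$.

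If its multiplicity is odd, $\tau$ is a strict local extremum of $h$. By quasi-convexity, it is a strict local minimizer, and hence a global minimizer on $I$. If its multiplicity is even, $h$ is strictly monotone near $\tau$, and $x$ is a false stationary point. ∎

Theorem 1 also gives an exact criterion on other convex sets, with no assumption of properness.

**Corollary.** *Let $f$ be a polynomial of degree at most five that is quasi-convex on $S$ and is not a ridge polynomial.*

(a) *If $f$ is not pseudo-convex at $p\in S$, then the smallest face of $S$ containing $p$ consists entirely of false stationary points.*

(b) *The polynomial $f$ is pseudo-convex at every interior point of $S$.*

(c) *If $S$ is closed and contains no line, then $f$ is pseudo-convex on $S$ if and only if no extreme point of $S$ is a false stationary point.*

*Proof.* (a) By Lemma 1, $p$ is a false stationary point. It lies in the relative interior of the smallest face $F$ containing it [9, Theorem 18.2]. If $z\in F$ and $z\ne p$, the line through $p$ and $z$ contains a nondegenerate segment of $S$ with midpoint $p$. By Theorem 1, $\nabla f$ vanishes on this segment, and hence on the whole line. Thus $\nabla f(z)=0$ and $f(z)=f(p)$.

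(b) For an interior point, $F=S$, and (a) would make $f$ constant.

(c) Every nonempty face of such a set contains an extreme point of $S$ [9, Section 18], so the assertion follows from (a). ∎

For mathematical programming, the consequence is as follows. Let a proper polynomial of degree at most five be quasi-convex on $E^n_+$, and minimize it subject to $x\geqslant0$ and further linear constraints. Outside case (ii), every Kuhn–Tucker point is a global solution. Case (ii) is recognized by checking whether $\nabla f$ is a polynomial multiple of $c^{\mathrm T}$ and then examining one univariate polynomial of degree at most four.

## 5. Sharpness of the degree bounds

Theorem 2 fails for the sextic $(x_1+x_2^2-1)^3$. This polynomial is an increasing function of a convex function, is proper, and is not a ridge polynomial, but $(1,0)$ is a false stationary point. In fact, none of the bounds in Theorem 1 can be raised.

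**Theorem 3.** *Let $n\geqslant2$ and $m\geqslant3$. There is a proper polynomial of degree $\delta(m)$ that is quasi-convex on $E^n_+$, is not a ridge polynomial, and has a false stationary point of order $m$. For odd $m$, there is one of every degree $d\geqslant\delta(m)$.*

*Proof.* It suffices to take $n=2$, since the polynomial need not involve the other variables.

Suppose that a polynomial $f$ is not quasi-convex on $E^2_+$. By continuity, some segment in the open quadrant has a maximum point at which $f$ exceeds both end values. Call such a point a *peak*. At a peak, the derivative along the segment is zero and the second derivative is nonpositive. Hence $B(f)\leqslant0$ there, in any affine coordinates. We prove quasi-convexity of the examples by showing that they have no peak.

*Odd $m$.* Let $d\geqslant m+3$. Put $u=x_1+x_2-1$ and $v=x_1-x_2$, so that the quadrant becomes $|v|\leqslant u+1$. For $0<\varepsilon\leqslant1$, define
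$$f=\frac2mu^m+\frac1du^d+\varepsilon u^{m+1}v^2,\qquad \rho=2+u^{d-m}.$$
On the quadrant, $\rho\geqslant1$, and $uv^2/\rho$ is bounded because $d-m\geqslant3$. Therefore
$$f_u=u^{m-1}\rho\,\bigl(1+O(\varepsilon)\bigr),\qquad f_{uu}=u^{m-2}\rho\,O(1),$$
where the implied constants depend only on $m$ and $d$. With the same uniformity,
$$\begin{aligned}B(f)&=2\varepsilon u^{m+1}\bigl[f_u^2-4\varepsilon(m+1)u^mv^2f_u+2\varepsilon u^{m+1}v^2f_{uu}\bigr]\\&=2\varepsilon u^{3m-1}\rho^2\bigl(1+O(\varepsilon)\bigr).\end{aligned}$$
The exponent $3m-1$ is even. We may thus fix $\varepsilon$ so small that $B(f)>0$ at all points of the quadrant with $u\ne0$.

On the line $u=0$, the polynomial $f$ vanishes, and near each point of this line it has the sign of $u$. Hence no point of the line is a peak, and $f$ is quasi-convex.

The degree of $f$ is $d$, and $x=(\frac12,\frac12)$ is a false stationary point of order $m$. At $x=0$ we have $f_u=2+(-1)^{d-m}>0$, so $f$ is proper. Since $B(f)\not\equiv0$, it is not a ridge polynomial.

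*Even $m$.* Put $k=m-1$. Let $\alpha=4$ if $m=4$, and $\alpha=2$ if $m\geqslant6$. With $u=x_2$, $v=x_1-1$ and $z=v^\alpha-u$, define
$$f=z^k(kv^\alpha+u).$$
Its degree is $\alpha m=\delta(m)$. Differentiation gives $(f_u,f_v)=\varphi\cdot(X,Y)$, where
$$\varphi=mz^{k-1},\qquad X=-(k-1)v^\alpha-u,\qquad Y=k\alpha v^{2\alpha-1}.$$
It follows that
$$B(f)=\varphi^3\bigl[X_uY^2-(X_v+Y_u)XY+Y_vX^2\bigr]=\varphi^3\,k\alpha\,v^{2\alpha-2}Q,$$
with
$$Q=(2\alpha-1)u^2+(3\alpha-2)(k-1)uv^\alpha+\bigl[(\alpha-1)(k-1)^2-\alpha k\bigr]v^{2\alpha}.$$
The last coefficient is $0$ for $(k,\alpha)=(3,4)$, and it is $k^2-4k+1>0$ for $\alpha=2$ and $k\geqslant5$. Both $k-1$ and $\alpha$ are even. So $B(f)>0$ in the open quadrant, except where $z=0$ or $v=0$.

In the open quadrant, $f$ has the sign of $z$. A peak with $z=0$ would therefore lie between two points of the convex set $\{z<0\}$, which is impossible. At a peak with $v=0$, we would have $f_v=0\neq f_u$, so the segment would be parallel to the $v$-axis. But $vf_v\geqslant0$ everywhere, so the point would minimize $f$ on that segment. Hence $f$ is quasi-convex.

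At $x=(1,0)$ the leading form is $-x_2^m$, so this point is a false stationary point of order $m$. At $x=0$ we have $f_v=-mk\alpha\ne0$, so $f$ is proper. Once more $B(f)\not\equiv0$, so $f$ is not a ridge polynomial. ∎

*Remark.* Taking $m=3$ shows that Theorem 2 fails in each degree $d\geqslant6$. The hypothesis of properness cannot be omitted either: $-x_1x_2$ is quasi-convex on $E^2_+$ and has a false stationary point at the origin.
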